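# A Short Order-based Proof of Identifiability for Location-Scale Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a causal ordering by maximum likelihood is justified only if no incorrect ordering can reproduce the data distribution. Kamkari, Balazadeh, Zehtab and Krishnan (2023) proved this for affine autoregressive flows fitted to a restricted location-scale noise model (LSNM). Their proof first identifies the graph, using a combinatorial result on pairs of causally minimal DAGs. We identify the ordering directly. An incorrect ordering singles out one marginal density, and comparing its two factorizations exhibits a backward bivariate model, which the hypothesis forbids. Graph identifiability and the likelihood guarantee then follow in a few lines each. The proof is self-contained and uses no d-separation, graphical case analysis or induction over sinks.

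## 1 Introduction

Observational data determine the direction of cause and effect only under assumptions on the data-generating process. One flexible assumption is that each variable is an independent noise term, shifted and scaled by functions of its parents. Such LSNMs can be fitted by affine autoregressive normalizing flows (ANFs), so candidate orderings can be ranked by likelihood (Khemakhem et al., 2021).

Two obstacles stand in the way of a guarantee: (i) the basic identifiability criteria concern two variables, and (ii) a fitted flow need not obey the restrictions imposed on the true model. Kamkari et al. (2023) overcome both. Their strong identifiability theorem distinguishes a restricted LSNM from every competing causally minimal LSNM, restricted or not. Their Proposition 1 deduces that only valid orderings maximize the likelihood.

Most of the difficulty in their proof lies in Proposition 29 of Peters et al. (2014). That result finds a reversed edge, with a suitable conditioning set, in two causally minimal graphs. A flow need not be causally minimal, so they also characterize minimality for LSNMs and repeatedly prune the flow's graph. All of this can be avoided by treating the ordering first.

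**Contributions** (i) We derive order identifiability from one identity between densities, without assuming causal minimality of either model. (ii) We deduce both results of Kamkari et al., with no differentiability or moment assumptions. (iii) We make precise the conditioning on a single point that occurs in their hypothesis, including for discontinuous noise densities.

## 2 Problem Setup

**Data-Generating Model** Let $\mathcal G$ be a directed acyclic graph (DAG) on $\{1,\dots,d\}$. Write $\mathrm{PA}_k$ and $\mathrm{ND}_k$ for the parents and non-descendants of $k$. A *causal ordering* lists every parent before its children, and $\Pi_{\mathcal G}$ is the set of these orderings. An LSNM $\mathcal M$ on $\mathcal G$ is a structural causal model

$$X_k=t_k(X_{\mathrm{PA}_k})+s_k(X_{\mathrm{PA}_k})\,U_k,\qquad k=1,\dots,d,$$

with continuous $t_k$, continuous $s_k>0$ and independent noises $U_k$. It is *causally minimal* if no structural causal model on a proper subgraph of $\mathcal G$ has the same distribution $P_{\mathcal M}$.

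As in the results of Kamkari et al., the noises are i.i.d. and $P_{\mathcal M}$ has a strictly positive Lebesgue density. A root variable is an affine image of its noise, so the noises have a common density $q>0$. By the chain rule, the joint density is $p=\prod_k f_k$, where

$$f_k(x)=\frac1{s_k(x_{\mathrm{PA}_k})}\;q\!\left(\frac{x_k-t_k(x_{\mathrm{PA}_k})}{s_k(x_{\mathrm{PA}_k})}\right).$$

Call a set $A$ *ancestral* if it contains the parents of all its members. Integrating out the variables outside $A$, in reverse causal order, removes one factor at a time. Hence

$$p(x_A)=\prod_{k\in A}f_k\qquad\text{for every ancestral set }A.\tag{1}$$

Bars will denote the corresponding objects of a second LSNM $\bar{\mathcal M}$.

**Restricted LSNMs** The hypothesis on the true model says that its edges cannot be reversed after conditioning.

**Definition 1 (Bivariate Identifiability).** Let $X\sim\mu$ and $U\sim q$ be independent, and let $Y=t(X)+s(X)U$. A *backward model* is a representation

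$$X=\bar t(Y)+\bar s(Y)V$$

with $\bar t,\bar s$ continuous, $V\sim q$, and $V$ independent of $Y$. The tuple $(t,s,\mu,q)$ is *bivariate identifiable* if it has no backward model.

**Condition 1 (Restricted LSNM).** For every edge $j\to i$ and every set $C$ with

$$\mathrm{PA}_i\setminus\{j\}\subseteq C\subseteq \mathrm{ND}_i\setminus\{i,j\},$$

there is at least one value $c$ of $X_C$, of positive density, for which $\big(t_i(c,\cdot),\,s_i(c,\cdot),\,\mu_c,\,q\big)$ is bivariate identifiable. Here $\mu_c$ is the law of $X_j$ given $X_C=c$, and the arguments of $t_i,s_i$ that belong to $C$ are fixed according to $c$.

**Conditioning on a Point** For continuous $q$, the law $\mu_c$ has the usual density $p(c,x_j)/p(c)$. For general $q$, densities are determined only almost everywhere. We then take $\mu_c$ to mean the weak limit of the law of $X_j$ given $\|X_C-c\|<\varepsilon$ as $\varepsilon\downarrow0$, at a point $c$ where this limit exists. Kamkari et al. leave the choice of version implicit. Some convention is necessary, because arbitrary versions would make the theorem false (Appendix A.2).

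**Affine Autoregressive Flows** An affine ANF with ordering $\pi$ and parameter $\theta\in\Theta$ shifts and scales each noise variable by functions of the variables preceding it in $\pi$. Denote its distribution by $P_{\pi,\theta}$ and its density by $p_{\pi,\theta}$. The family is *conventional* with respect to $\mathcal M$ if:

1. its location and scale functions are continuous, its scales are positive, and its noises are i.i.d. with density $q$;
2. for each $\pi\in\Pi_{\mathcal G}$, some $\theta$ realizes the functions of $\mathcal M$.

In particular, each flow is an LSNM on the complete DAG with ordering $\pi$, and it has a positive density.

## 3 Related Work

The reduction from multivariate to bivariate identifiability goes back to Peters et al. (2011). Their proof deletes common sinks, divides the neighbors of a remaining sink into five classes, and treats four cases. One case requires a d-separation argument in an augmented graph. The graphical conclusion is isolated in Proposition 29 of Peters et al. (2014), who also discuss the recovery of orderings without minimality. For LSNMs, Khemakhem et al. (2021), Immer et al. (2023) and Strobl and Lasko (2023) give bivariate criteria. Strobl and Lasko, and more recently Xia et al. (2026), obtain multivariate results under hypotheses of the same type as Condition 1.

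The closest precedent for our argument is the correctness proof of the RESIT algorithm for additive noise models (Peters et al., 2014). That proof selects a youngest child of a falsely declared sink, discards the child's descendants by conditional independence, and proceeds by induction over the rounds of the algorithm. Our choice of a last child is their idea. Working in an ancestral set and fixing the remaining variables also appears in the sink characterization of Gao et al. (2026) for count data. In our proof, one extremal choice replaces the induction, and one division replaces the conditional independence argument. The final passage to likelihoods is the standard Kullback–Leibler argument, which Kamkari et al. also use.

## 4 The Order-based Proof

We prove the following two results of Kamkari et al. (2023). The first is their Proposition 1, and the second is the theorem of their Appendix B.

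**Proposition 1.** *Let $\mathcal M$ be a restricted LSNM with graph $\mathcal G$, and let $\Theta$ be a conventional family of affine ANFs. Put*

$$\ell^*_\infty(\pi)=\min_{\theta\in\Theta}\ \mathbb E_{X\sim P_{\mathcal M}}\big[-\log p_{\pi,\theta}(X)\big].$$

*Then $\ell^*_\infty(\pi)<\ell^*_\infty(\bar\pi)$ whenever $\pi\in\Pi_{\mathcal G}$ and $\bar\pi\notin\Pi_{\mathcal G}$.*

As in the original, this comparison presupposes that the minima exist and that the entropy of $P_{\mathcal M}$ is finite.

**Theorem 1 (Strong Identifiability).** *Let $\mathcal M$ be a restricted LSNM with a strictly positive density. Let $\bar{\mathcal M}$ be any LSNM, restricted or not, with the same noise distribution and with $P_{\bar{\mathcal M}}=P_{\mathcal M}$. If both models are causally minimal, then $\bar{\mathcal G}=\mathcal G$.*

### 4.1 Identifying the Order

**Lemma 1.** *Let $\mathcal M$ be a restricted LSNM with noise density $q>0$. Let $\bar{\mathcal M}$ be any LSNM with noise density $q$ and $P_{\bar{\mathcal M}}=P_{\mathcal M}$. Then $\Pi_{\bar{\mathcal G}}\subseteq\Pi_{\mathcal G}$.*

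*Proof.* Number the vertices so that $1,\dots,d$ is a causal ordering of $\mathcal G$, and suppose that $\bar\pi\in\Pi_{\bar{\mathcal G}}\setminus\Pi_{\mathcal G}$. Make the following choices.

- Let $j$ be the last vertex in $\bar\pi$ that is preceded by one of its $\mathcal G$-children.
- Let $S$ consist of $j$ and its predecessors in $\bar\pi$.
- Let $i$ be the largest $\mathcal G$-child of $j$ in $S$.

The set $S$ is ancestral in $\bar{\mathcal G}$. It is also ancestral in $\mathcal G$, since a vertex outside $S$ with a $\mathcal G$-child in $S$ would be a later choice for $j$.

Split $S\setminus\{i,j\}$ into the set $C$ of vertices smaller than $i$ and the set $D$ of vertices larger than $i$. In $\mathcal G$, the set $C\cup\{j\}=S\cap\{1,\dots,i-1\}$ is ancestral, contains $\mathrm{PA}_i$, and contains no descendant of $i$. So Condition 1 applies to $j\to i$ and $C$.

By (1), both $\prod_{k\in S}f_k$ and $\prod_{k\in S}\bar f_k$ are densities of $X_S$. Dividing by $\prod_{k\in D}f_k$ gives, almost everywhere,

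$$p(x_C,x_j)\,f_i=h\,\bar f_j,\qquad\text{where}\quad h=\frac{\prod_{k\in S\setminus\{j\}}\bar f_k}{\prod_{k\in D}f_k}.\tag{2}$$

*The function $h$ does not involve $x_j$.* Its numerator does not, because $j$ is the last member of $S$ in $\bar\pi$. Its denominator does not, because $D$ contains neither $j$ nor a $\mathcal G$-child of $j$.

If $q$ is continuous, both sides of (2) are continuous, so (2) holds everywhere. Set $x_D=0$ and $x_C=c$, with $c$ as in Condition 1. Write $(x,y)=(x_j,x_i)$, suppress the fixed arguments, and divide by $p(c)$:

$$p(x\mid c)\cdot\frac1{s_i(x)}\,q\!\left(\frac{y-t_i(x)}{s_i(x)}\right)=\frac{h(y)}{p(c)}\cdot\frac1{\bar s_j(y)}\,q\!\left(\frac{x-\bar t_j(y)}{\bar s_j(y)}\right).$$

The left side is the density of the pair $(X,Y)$ generated by the tuple in Condition 1. The right side shows that $V=(X-\bar t_j(Y))/\bar s_j(Y)$ has density $q$ and is independent of $Y$. This is a backward model, contradicting Condition 1.

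If $q$ is not continuous, the substitution $x_C=c$ is replaced by a limit. Appendix A.1 carries this out and reaches the same contradiction. $\square$

### 4.2 Identifying the Graph

*Proof of Theorem 1.* By Lemma 1, the two graphs share a causal ordering, say $1,\dots,d$. Its initial segments are ancestral in both graphs. Dividing (1) for consecutive segments gives $f_k=\bar f_k$ almost everywhere.

Let $F$ be the distribution function of $q$. Integrating in $x_k$, we find that for almost every $(x_1,\dots,x_{k-1})$,

$$F\!\left(\frac{y-t_k}{s_k}\right)=F\!\left(\frac{y-\bar t_k}{\bar s_k}\right)\qquad\text{for all }y.$$

Since $F$ is strictly increasing, $t_k=\bar t_k$ and $s_k=\bar s_k$ almost everywhere, and hence everywhere by continuity. These functions therefore depend only on the parents that $k$ has in both graphs. They define a model on $\mathcal G\cap\bar{\mathcal G}$ with distribution $P_{\mathcal M}$. Minimality of the two models gives $\mathcal G=\mathcal G\cap\bar{\mathcal G}=\bar{\mathcal G}$. $\square$

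### 4.3 Likelihoods of Affine ANFs

*Proof of Proposition 1.* Let $H=\mathbb E[-\log p(X)]$. Then

$$\mathbb E\big[-\log p_{\pi,\theta}(X)\big]=H+\mathrm{KL}(P_{\mathcal M}\,\|\,P_{\pi,\theta}).$$

By Gibbs' inequality, the divergence is nonnegative and vanishes exactly when the two distributions agree. For $\pi\in\Pi_{\mathcal G}$, some flow realizes $\mathcal M$, so $\ell^*_\infty(\pi)=H$. For $\bar\pi\notin\Pi_{\mathcal G}$, the minimizing flow is an LSNM with noise density $q$ and causal ordering $\bar\pi$. By Lemma 1 its distribution differs from $P_{\mathcal M}$, so $\ell^*_\infty(\bar\pi)>H$. $\square$

**Remark** Causal minimality enters only in the last sentence of Section 4.2, so Proposition 1 holds without it. Also, both results need Condition 1 only for sets $C$ such that $C\cup\{j\}$ is ancestral.

## 5 Conclusion & Limitations

The passage from two variables to many rests on identity (2). Once the ordering is identified, the graph follows from the uniqueness of location and scale, and the likelihood guarantee follows from Gibbs' inequality.

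The scope is that of the original results. Condition 1 is a hypothesis, and checking it for a given model requires a bivariate criterion. The noise distribution must be correctly specified. Proposition 1 concerns attained population minima, and gives no guarantee for finite samples or for a particular optimizer.

## A Conditioning on a Point

### A.1 General Noise Densities

We complete the proof of Lemma 1 for an arbitrary measurable $q>0$. We use two standard facts about probability measures on Euclidean spaces (Billingsley, 1999, Section 2). Continuous maps preserve weak convergence. Product measures converge weakly if and only if their factors do, and the limit is the product of the limits.

By Fubini's theorem, fix $x_D=z$ such that (2) holds for almost every $(x_C,x_j,x_i)$. The left side of (2) is the density of $(X_C,X_j,X_i)$. Since $h$ does not involve $x_j$, the right side shows that

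$$V=\frac{X_j-\bar t_j(X_C,X_i,z)}{\bar s_j(X_C,X_i,z)}$$

has density $q$ and is independent of $(X_C,X_i)$. Also, $U_i$ is independent of $(X_C,X_j)$, which is a function of $U_1,\dots,U_{i-1}$. These independences, and the laws of $V$ and $U_i$, are unchanged by conditioning on $\|X_C-c\|<\varepsilon$.

Take $c$ as in Condition 1 and let $\varepsilon\downarrow0$. The conditional law of $(X_C,X_j,U_i)$ converges to the law of $(c,X,U)$, where $X\sim\mu_c$ and $U\sim q$ are independent. The pair $(X_i,V)$ is a continuous function of $(X_C,X_j,U_i)$. Its conditional law therefore converges to the law of $(Y,V')$, where

$$Y=t_i(c,X)+s_i(c,X)\,U,\qquad V'=\frac{X-\bar t_j(c,Y,z)}{\bar s_j(c,Y,z)}.$$

Each conditional law of $(X_i,V)$ is a product with second factor $q$, so the limit is too. Thus $V'\sim q$ is independent of $Y$. This is a backward model at $c$, contradicting Condition 1. $\square$

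### A.2 Why a Convention Is Needed

With standard Gaussian noises, let $X_1=U_1$ and $X_2=U_2$, and consider the two completions

$$X_3=X_1+X_2+U_3,\qquad X_4=X_1+X_2+X_3+U_4,$$

and

$$X_4=2(X_1+X_2)+\sqrt2\,U_4,\qquad X_3=\tfrac12X_4+\tfrac1{\sqrt2}\,U_3 .$$

Both models are causally minimal. They have the same distribution and different graphs.

In the first model every non-root has at least two parents, so every set $C$ in Condition 1 is nonempty. If arbitrary versions of conditional laws were allowed, we could redefine each $\mu_c$ at the single point $c=0$ to be a Laplace law. In the resulting tuple, the density of $X$ given $Y=y$ is proportional to $e^{-|x|-(y-x)^2/2}$. This is never Gaussian, so no backward model exists. Condition 1 would then hold while the conclusion of Theorem 1 fails. The law $\mu_c$ must therefore be tied to the distribution near $c$, as it is in Section 2.
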